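# Matrix denoising: how large must the degree be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric matrix $S$ of size $n$ is to be estimated from $Y=S+Z$, where $S$ and $Z$ are independent and orthogonally invariant, with known spectra in $[-1,1]$. Semerjian showed that, after the limit $n\to\infty$, the best polynomial estimators of degree $D$ converge to the denoiser of Bun, Allez, Bouchaud and Potters. We determine the worst-case speed of this convergence. For all spectra and all $n$, some polynomial in $Y$ of degree at most $D$ has a mean square error within $C(D^{-1}+n^{-1/2})$ of the Bayes-optimal one, with $C$ an absolute constant. An exactly solvable family shows that $D^{-1}$ cannot be improved uniformly. For Gaussian noise and $n\to\infty$ we prove the faster rate $CD^{-2}$, again for every signal spectrum. This rate is attained by a Wishart signal of aspect ratio $\alpha>1$ at the noise intensity $\Delta=(\alpha^{1/3}-1)^3$. At all other intensities that model converges exponentially.

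## I. Introduction

The additive matrix denoising problem asks for an estimate of a real symmetric matrix $S$ from $Y=S+Z$. When signal and noise are orthogonally invariant, the reference estimator is that of Bun, Allez, Bouchaud and Potters (BABP) [1]. It keeps the eigenvectors of $Y$ and applies a function $\mathcal D_{\rm BABP}$ to its eigenvalues. Its Bayes-optimality for Gaussian noise is discussed in [2], and its interpretation as a conditional expectation in free probability is developed in [3].

Semerjian [4] recovered this denoiser by computing the best polynomial estimator of degree $D$ in the large $n$ limit, and then letting $D$ grow. The convergence follows from the density of polynomials in an $L^2$ space, so it comes without a rate. In the Wishart example of [4], degree 2 is almost optimal for one aspect ratio, whereas degree 6 is visibly insufficient for another. This suggests a question: *is there a degree that guarantees a prescribed accuracy whatever the spectra of the signal and the noise, and if so, how large is it?*

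For scalar random variables there is no such degree. Let $S=\pm1/2$ with equal probabilities, and let $Z$ be uniform on $\{2j/(2k+1):|j|\le k\}$. Then $Y$ determines $S$ exactly. Yet for fixed $D$ and $k\to\infty$, the best error at degree $D$ tends to its value for a noise uniform on $[-1,1]$, which is at least $1/8$.

We show that orthogonally invariant matrices behave differently. For large matrices of bounded norm, an excess error $\varepsilon$ is always reached at degree $O(1/\varepsilon)$, and at degree $O(1/\sqrt\varepsilon)$ if the noise is Gaussian. Both orders are optimal in the worst case. We know of no earlier rate for this problem. For Gaussian noise, Biane's Hölder bound of exponent $1/3$ [5] and Jackson's theorem would give an excess error $O(D^{-2/3})$, to be compared with our $D^{-2}$. Polynomial approximations of the optimal shrinkage have also been used recently in covariance estimation [6].

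The proof for general noise borrows two ideas. Integration by parts on the group, combined with a Poincaré inequality, is the method of [7, 8]. Controlling eigenvector overlaps by a product of two resolvents, with a suitably centered observable, comes from the work on eigenstate thermalization for Wigner matrices and their deformations [9–11]. Those papers obtain much finer estimates, but for Wigner noise. Our argument needs neither a local law nor any regularity of the spectra. The proof for Gaussian noise rests on a new weighted estimate for Biane's subordination function.

Section II states the results. Section III treats general noise and Section IV Gaussian noise. Section V contains the two examples that establish sharpness, and Section VI concludes. An Appendix constructs a polynomial kernel used in both upper bounds.

## II. Main results

### A. Assumptions

We take $S=O_1AO_1^T$ and $Z=O_2BO_2^T$. Here $O_1,O_2$ are independent Haar orthogonal matrices, and $A,B$ are deterministic diagonal matrices with entries in $[-1,1]$. For spectra in $[-r,r]$ all error bounds are multiplied by $r^2$. The letter $C$ denotes absolute constants unless stated otherwise, and $D\ge1$ throughout.

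We write $\operatorname{tr}=\frac1n\operatorname{Tr}$ and $\|M\|_2^2=\operatorname{tr}MM^*$. The mean square error of an estimator is $\mathbb E\|S-\widehat S(Y)\|_2^2$. Its minimum over all estimators is ${\rm MMSE}^{(n)}$. Its minimum over the estimators $p(Y)$, with $p$ a real polynomial of degree at most $D$, is ${\rm MMSE}^{(n,D)}$.

### B. The BABP denoiser and its polynomial approximations

Suppose that the spectral distributions converge to $\mu_S$ and $\mu_Z$. Then $S$ and $Z$ are asymptotically free [12], and that of $Y$ converges to $\mu_Y=\mu_S\boxplus\mu_Z$. As in [4], we assume that the support of $\mu_Y$ is infinite. We denote by $\tau$ the limiting trace and by $\|\cdot\|_{\mu_Y}$ the norm of $L^2(\mu_Y)$.

The function $\mathcal D=\mathcal D_{\rm BABP}$ is characterized by

$$\tau(SY^k)=\int\mu_Y(d\lambda)\,\mathcal D(\lambda)\lambda^k\qquad(k\ge0),$$

and its error is ${\rm MSE}_{\rm BABP}=\tau(S^2)-\|\mathcal D\|_{\mu_Y}^2$. By [4, Sec. IV B], the limit ${\rm MMSE}^{(D)}=\lim_n{\rm MMSE}^{(n,D)}$ exists, and

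$$e_D:={\rm MMSE}^{(D)}-{\rm MSE}_{\rm BABP}=\min_{\deg p\le D}\|\mathcal D-p\|_{\mu_Y}^2\tag{1}$$

decreases to zero. The quantity $e_D$ depends only on $\mu_S$ and $\mu_Z$. Under the fluctuation hypotheses of [4], it is also the optimal excess error among all polynomials of degree $D$ in the entries of $Y$.

### C. The rate for arbitrary noise

Let $(v_i)$ be an orthonormal eigenbasis of $Y$, with eigenvalues $\lambda_i$. The numbers $v_i^TSv_i$ are the eigenvalues of the oracle estimator of [1].

**Theorem 1.** *For all $n,D,A,B$ as in Sec. II A, there is a deterministic real polynomial $p$ of degree at most $D$ such that*

$$\mathbb E\,\frac1n\sum_{i=1}^n\big(v_i^TSv_i-p(\lambda_i)\big)^2\le C\Big(\frac1D+\frac1{\sqrt n}\Big).\tag{2}$$

*Consequently $0\le{\rm MMSE}^{(n,D)}-{\rm MMSE}^{(n)}\le C(D^{-1}+n^{-1/2})$.*

**Theorem 2.** *(a) In the setting of Sec. II B, with spectra in $[-1,1]$, one has $e_D\le C/D$ and ${\rm MMSE}^{(n)}\to{\rm MSE}_{\rm BABP}$.*

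*(b) If $\mu_S=\frac12(\delta_{-1}+\delta_1)$ and $\mu_Z=\frac12(\delta_{-\beta}+\delta_\beta)$ with $0<\beta<1$, then*

$$e_D=\frac{1-\beta^2}{2(1+\beta^{-2N})},\qquad N=\lceil D/2\rceil .\tag{3}$$

*The choice $\beta^2=N/(N+1)$ gives $e_D\ge1/(15D)$.*

The supremum of $e_D$ over all spectra in $[-1,1]$ is thus of order exactly $1/D$. Part (a) also shows that in our setting the limits $n\to\infty$ and $D\to\infty$ can be interchanged, a point argued heuristically in the conclusions of [4].

### D. The rate for Gaussian noise

Gaussian noise of intensity $\Delta$ corresponds to a centered semicircular law $\mu_Z$ of variance $\Delta$. It is supported in $[-1,1]$ when $\Delta\le1/4$.

**Theorem 3.** *For every $\mu_S$ supported in $[-1,1]$ and Gaussian noise of intensity $0<\Delta\le1/4$, one has $e_D\le C/D^2$.*

The exponent 2 is attained, after rescaling, in the example of [4]. There $\mu_S$ is the centered Marchenko–Pastur law of aspect ratio $\alpha>0$, with $R$-transform $g/(1-\sqrt\alpha\,g)$.

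**Theorem 4.** *Consider this Wishart signal with Gaussian noise of intensity $\Delta>0$. If $\Delta=(\alpha^{1/3}-1)^3$, then $c_\alpha D^{-2}\le e_D\le C_\alpha D^{-2}$ for all $D$, with positive constants depending on $\alpha$. Otherwise $e_D$ decays at least exponentially in $D$.*

## III. Arbitrary orthogonally invariant noise

### A. Reduction to a product of two resolvents

We may assume $n\ge3$, since $p=0$ suffices otherwise. Fix $\eta\in[n^{-1/2},1]$. For $z=\lambda+i\eta$ let $G=(z-Y)^{-1}$, so that $G^T=G$ and $G^*=\bar G$. Define the deterministic number

$$c(\lambda)=\frac{\mathbb E\operatorname{tr}(SG\bar G)}{\mathbb E\operatorname{tr}(G\bar G)}\in[-1,1],$$

and set

$$T=S-c(\lambda),\qquad Q=\operatorname{tr}(TGT\bar G).$$

The variable $Q$ is real. We shall prove that

$$\int_{\mathbb R}\mathbb E\,Q\;d\lambda\le C.\tag{4}$$

To see what (4) gives, expand $Q$ in the basis $(v_i)$, writing $S_{ij}=v_i^TSv_j$. The off-diagonal elements of $T$ do not depend on $\lambda$, so their contribution can be integrated by residues:

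$$\int Q\,d\lambda=\frac1n\sum_i\int\frac{(S_{ii}-c(\lambda))^2}{(\lambda-\lambda_i)^2+\eta^2}\,d\lambda+\frac1n\sum_{i\ne j}\frac{4\pi\eta\,S_{ij}^2}{(\lambda_i-\lambda_j)^2+4\eta^2}.$$

The last sum is non-negative. Hence (4) implies

$$\mathbb E\,\frac1n\sum_i\int\frac{\eta\,(S_{ii}-c(\lambda))^2}{(\lambda-\lambda_i)^2+\eta^2}\,d\lambda\le C\eta.\tag{5}$$

For $|\lambda|>3$ we have $|Q|\le4/(|\lambda|-2)^2$. To prove (4) it therefore suffices to show that $\mathbb EQ\le C$ for $|\lambda|\le3$. We fix such a $\lambda$ and introduce

$$g=\operatorname{tr}G,\quad u=-\operatorname{Im}g,\quad u_0=\mathbb Eu,\quad m=\operatorname{tr}(TG),\quad V=\operatorname{tr}(TG\bar G).$$

These satisfy

$$\|T\|\le2,\quad\|G\|\le\frac1\eta,\quad\|G\|_2^2=\frac u\eta,\quad u\ge\frac\eta{26},\quad\operatorname{Im}m=-\eta V.\tag{6}$$

The choice of $c$ ensures that $\mathbb EV=0$, and thus that $\mathbb Em$ is real. All these scalars are invariant under simultaneous conjugation of $S$ and $Z$. In the next two subsections we may therefore take $S=A$ and $Z=OBO^T$, with $O$ Haar distributed on $SO(n)$.

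### B. Integration by parts and concentration

Let $X$ range over the antisymmetric matrices $e_je_k^T-e_ke_j^T$ with $j<k$. Let $\partial_X$ be the derivative along $O\mapsto e^{tX}O$, so that $\partial_XY=[X,Z]$. Since $ZG=(z-c)G-(1+TG)$, and similarly for $GZ$,

$$\partial_XG=(1+GT)XG-GX(1+TG).\tag{7}$$

For every matrix $M$ one has $\sum_XXMX=M^T-\operatorname{Tr}M$. Suppose that a matrix function $P$ satisfies $\partial_XP=\sum_kA_kXB_k$, with $A_k,B_k$ independent of $X$. The invariance of the Haar measure gives $\mathbb E\sum_XX\partial_XP=0$, that is,

$$\mathbb E\sum_k(\operatorname{tr}A_k)B_k=\frac1n\,\mathbb E\sum_kA_k^TB_k.\tag{8}$$

We also use the Poincaré inequality on $SO(n)$ [13, Sec. 4.4]:

$$\operatorname{Var}f\le\frac Cn\,\mathbb E\sum_X|\partial_Xf|^2.$$

If $df=\operatorname{tr}(L\,dY)$, then $\partial_Xf=\operatorname{tr}(X[Z,L])$, and so $\operatorname{Var}f\le Cn^{-2}\,\mathbb E\|L\|_2^2$. For $f=g,m,Q$ the matrix $L$ is respectively

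$$G^2,\qquad GTG,\qquad GT\bar GTG+\bar GTGT\bar G.$$

With (6) and $n^{-2}\le\eta^4$ this yields

$$\operatorname{Var}g,\ \operatorname{Var}m\le C\eta u_0,\qquad\operatorname{Var}V,\ \operatorname{Var}Q\le Cu_0/\eta.\tag{9}$$

### C. The bound on $\mathbb EQ$

We first apply (8) to $P=GT\bar G$. By (7),

$$\partial_XP=(1+GT)X\,GT\bar G-GX(1+TG)T\bar G+GT(1+\bar GT)X\bar G-GT\bar G\,X(1+T\bar G).$$

Take the normalized trace of (8). The left side is the expectation of

$$(1+m)V-g(\bar m+Q)+(m+Q)\bar g-V(1+\bar m)=2i\big[uQ+u\operatorname{Re}m-\eta V^2-\eta V\operatorname{Re}g\big].$$

Each of the four traces on the right side is at most $C\eta^{-1}\|G\|_2^2$ in modulus. That side is therefore bounded by $Cu_0/(n\eta^2)\le Cu_0$.

By (9) and $\mathbb EV=0$, the four quantities

$$\operatorname{Cov}(u,Q),\qquad\operatorname{Cov}(u,\operatorname{Re}m),\qquad\eta\,\mathbb EV^2,\qquad\eta\,\mathbb E[V\operatorname{Re}g]$$

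are also bounded by $Cu_0$ in modulus. Every error carries a factor $u_0$, which is why no lower bound on the density of states is needed. Dividing by $u_0$ gives

$$|\mathbb EQ-(1-\kappa)|\le C,\qquad\kappa:=1+\mathbb Em\in\mathbb R.\tag{10}$$

It remains to bound $\kappa$ from below. Apply (8) to $P=G$, and write $M=\mathbb EG$ and $g_0=\mathbb Eg$. We obtain

$$\kappa M-g_0(1+TM)=W,\tag{11}$$

where

$$W=\tfrac1n\mathbb E[TG^2-GTG]-\mathbb E[(m-\mathbb Em)G]+\mathbb E[(g-g_0)TG].$$

From (6), (9) and the Cauchy–Schwarz inequality,

$$\|W\|_2\le C\sqrt{\eta u_0}+C\sqrt{\eta u_0}\sqrt{u_0/\eta}\le Cu_0.$$

Multiply (11) on the left by $\bar g_0M^*$ and take the imaginary part of the normalized trace. As $\operatorname{tr}(M^*TM)$ is real,

$$u_0\big(\kappa\|M\|_2^2-|g_0|^2\big)=\operatorname{Im}\big(\bar g_0\operatorname{tr}(M^*W)\big)\ge-Cu_0|g_0|\,\|M\|_2.$$

With $x=|g_0|/\|M\|_2$ this reads $\kappa\ge x^2-Cx\ge-C^2/4$. Together with (10), this proves (4) and hence (5).

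### D. Construction of the polynomial

The Appendix provides an even polynomial $K\ge0$ of degree at most $D$ such that

$$\int_{-1}^1K(t)\,dt=1,\qquad K(t)\le\frac{CD}{(1+D|t|)^6}\quad\text{for }|t|\le5.\tag{12}$$

Replacing $D$ by $\min(D,\lfloor\sqrt n\rfloor)$, we may take $\eta=1/D$ above. Set

$$p(x)=\int_{-3}^3K(x-\lambda)\,c(\lambda)\,d\lambda.$$

For $|x|\le2$, (12) gives $\int_{-3}^3K(x-\lambda)\,d\lambda=1+O(D^{-5})$. Since $|\lambda_i|\le2$ and $|S_{ii}|\le1$, the Cauchy–Schwarz inequality yields

$$(S_{ii}-p(\lambda_i))^2\le C\int_{-3}^3K(\lambda_i-\lambda)(S_{ii}-c(\lambda))^2d\lambda+CD^{-10}.$$

Moreover $K(t)\le C\eta/(t^2+\eta^2)$ for $|t|\le5$, so (2) follows from (5).

The posterior mean is equivariant, and is therefore diagonal in the basis $(v_i)$ [4, Sec. III C and App. B]. It follows that

$${\rm MMSE}^{(n)}\ge\mathbb E\,\frac1n\sum_{i\neq j}S_{ij}^2.$$

The error of $p(Y)$ exceeds this lower bound by exactly the left side of (2). This completes the proof of Theorem 1.

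For Theorem 2(a), let $n\to\infty$ in Theorem 1. Every limit point of ${\rm MMSE}^{(n)}$ lies between ${\rm MMSE}^{(D)}-C/D$ and ${\rm MMSE}^{(D)}$, for every $D$. Letting $D\to\infty$ identifies this limit point as ${\rm MSE}_{\rm BABP}$. The same inequalities then give $e_D\le C/D$.

## IV. Gaussian noise

### A. The subordination function

Let $g_S,g_Y$ be the Cauchy transforms of $\mu_S,\mu_Y$, and put $\nu=\Delta\mu_S$. For $w=a+ib$ in the upper half-plane $\mathbb C^+$ define

$$H(w)=w+\Delta g_S(w),\qquad\Phi(w)=\int\frac{\nu(ds)}{|w-s|^2},\qquad\Psi(w)=\int\frac{\nu(ds)}{|w-s|^4}.$$

We use the following results of Biane [5], valid for every $\Delta>0$. The function $H$ maps $\Omega=\{w\in\mathbb C^+:\Phi(w)<1\}$ conformally onto $\mathbb C^+$. Its inverse is $\omega(z)=z-\Delta g_Y(z)$, which extends continuously to the real axis. The density of $\mu_Y$ is $\operatorname{Im}\omega/(\pi\Delta)$.

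The Cauchy–Schwarz inequality gives $|\omega(z)-z|\le\sqrt\Delta$. The Gaussian BABP formula [1, 4] becomes

$$\mathcal D(\lambda)=\lambda-2\Delta\operatorname{Re}g_Y(\lambda)=2\operatorname{Re}\omega(\lambda)-\lambda.\tag{13}$$

Theorem 3 will follow from a regularity estimate, in which $dA$ denotes area measure.

**Proposition 5.** *For every compactly supported $\mu_S$ and all $\Delta,y>0$,*

$$\iint_{\operatorname{Im}z>y}\operatorname{Im}\omega(z)\,|\omega''(z)|^2\,dA(z)\le\frac{C\Delta}y.\tag{14}$$

We begin with two pointwise facts. A direct computation gives

$$\operatorname{Im}H=b(1-\Phi),\qquad\operatorname{Re}H'=1-\Phi+2b^2\Psi.\tag{15}$$

In particular $\operatorname{Re}H'>0$ on $\Omega$, and so $\operatorname{Re}\omega'>0$.

Next, $\xi=(w-s)^{-1}$ satisfies $\bar\xi-\xi=2ib|\xi|^2$. Using this relation twice,

$$H''=2\int\xi^3d\nu=\frac{H'-(1-\Phi)}{ib}-4ib\int\xi^2|\xi|^2d\nu.$$

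By (15), $|H''|\le3|H'|/b$ on $\Omega$. Since $\omega''=-H''\omega'^3$, we obtain

$$|\omega''|\le\frac{3|\omega'|^2}{\operatorname{Im}\omega}.\tag{16}$$

### B. The set where $H'$ is small

The difficulty in (14) comes from the points where $H'$ nearly vanishes. These correspond to the edges and cusps of $\mu_Y$, whose number is not bounded. For $b>0$ and $0<\varepsilon\le1/64$ let

$$E_{b,\varepsilon}=\{a\in\mathbb R:\ a+ib\in\Omega,\ |H'(a+ib)|<\varepsilon\}.$$

On this set, (15) gives

$$0<1-\Phi\le\varepsilon,\qquad2b^2\Psi\le\varepsilon.\tag{17}$$

For an interval $J$ with center $a_J$ and length $|J|$, let $J^*=\{s:|J|\le|s-a_J|\le4|J|\}$.

**Lemma 6.** *If $|J|\ge b$, then $|E_{b,\varepsilon}\cap J|^2\,\nu(J^*)\le C\varepsilon|J|^4$.*

*Proof.* Put $E=E_{b,\varepsilon}\cap J$ and $R(w)=\int_E\frac{da}{a-w}$. We use the classical device of cubing a Cauchy transform, which also underlies the formula for the Gaussian MMSE in [2].

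By M. Riesz's theorem, $R$ belongs to the Hardy space $H^3(\mathbb C^+)$, and hence $R^3\in H^1(\mathbb C^+)$. A function in $H^1$ is the Poisson integral of its boundary values, and these integrate to zero [14, Ch. II and III]. On the real axis $R=h+i\pi\mathbf 1_E$ with $h$ real. Therefore

$$f:=\frac1\pi\operatorname{Im}R^3=(3h^2-\pi^2)\mathbf 1_E$$

satisfies $f\ge-\pi^2$ and $\int f=0$. The Poisson formula and (17) give

$$\int\frac{\operatorname{Im}[R(s+ib)^3]}b\,\nu(ds)=\int_Ef(a)\,\big(\Phi(a+ib)-1\big)\,da\le\pi^2\varepsilon|E|.\tag{18}$$

Write $R(s+ib)=U(s)+iI(s)$, so that $\operatorname{Im}R^3=3U^2I-I^3$. The substitution $a-s=b\cot\theta$ maps $E$ to a subset of $(0,\pi)$ of measure $I(s)$. Consequently

$$\int_E\frac{b^3\,da}{((a-s)^2+b^2)^2}\ge2\int_0^{I/2}\sin^2\theta\,d\theta\ge\frac{I^3}{3\pi^2}.$$

Integrating against $\nu$ and using (17), we get $\int b^{-1}I^3d\nu\le\frac32\pi^2\varepsilon|E|$. With (18) this implies

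$$\int\frac{U^2I}b\,d\nu\le C\varepsilon|E|.$$

For $s\in J^*$, the differences $a-s$ with $a\in J$ all have the same sign, and their moduli lie between $|J|/2$ and $5|J|$. Since $b\le|J|$, it follows that $|U|\ge|E|/(C|J|)$ and $I/b\ge|E|/(C|J|^2)$. Restricting the last integral to $J^*$ proves the lemma. ∎

Call a dyadic interval $J$ *heavy* if $\Phi\ge1/16$ on the box $J\times(|J|/2,|J|]$.

**Lemma 7.** *One has $\sum_{J\ {\rm heavy}}|J|^2\le C\Delta$, and*

$$|E_{b,\varepsilon}|\le C\sqrt\varepsilon\sum_{\substack{J\ {\rm heavy}\\|J|>b/(6\sqrt\varepsilon)}}|J|.\tag{19}$$

*Proof.* We use the following consequence of the theorem of Lalley, Lawler and Narayanan [15]. If $\mathcal K\subset\mathbb C^+$ is bounded and relatively closed, and $\mathbb C^+\setminus\mathcal K$ is mapped conformally onto $\mathbb C^+$ by a function $w+\gamma/w+O(w^{-2})$, then the area of $\mathcal K$ is at most $C\gamma$.

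Biane's theorem at intensity $16\Delta$ shows that this applies to $\mathcal K=\{\Phi\ge1/16\}$, with $\gamma=16\Delta$. The boxes of the heavy intervals are disjoint subsets of $\mathcal K$, of area $|J|^2/2$. This proves the first claim.

Now fix $a\in E_{b,\varepsilon}$, put $w=a+ib$, and consider the integral defining $\Phi(w)\ge3/4$. We discard a near part and a far part.

- If $|s-a|\le b/(2\sqrt\varepsilon)$, then $|w-s|^2\le b^2/(2\varepsilon)$. These points contribute at most $b^2\Psi/(2\varepsilon)\le1/4$.
- Let $d$ be the largest number such that $\{|s-a|\ge d\}$ contributes at least $1/4$. Then $\{|s-a|>d\}$ contributes at most $1/4$.

The points with $b/(2\sqrt\varepsilon)<|s-a|\le d$ thus contribute at least $1/4$.

For each such $s$, choose the dyadic interval $J\ni a$ with $\frac32|J|\le|s-a|<3|J|$. Then $s\in J^*$ and $|J|>b/(6\sqrt\varepsilon)\ge b$. This interval is heavy. Indeed $|J|\le2d/3$, so any $w'$ in its box satisfies $|w'-s'|\le2|w-s'|$ whenever $|s'-a|\ge d$, and therefore $\Phi(w')\ge1/16$. We conclude that

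$$\frac14\le\sum_{J\ni a}\frac{\nu(J^*)}{|J|^2},$$

with $J$ restricted as in (19).

Integrate this inequality over $a\in E_{b,\varepsilon}$. By Lemma 6, the term indexed by $J$ is at most $C\sqrt{\varepsilon\,\nu(J^*)}$. It vanishes unless $J$ meets $E_{b,\varepsilon}$, and in that case $\Phi<1$ gives $\nu(J^*)\le C|J|^2$. This proves (19). ∎

### C. Proof of Proposition 5

Where $|\omega'|\le64$, the integrand of (14) is at most $C|\omega''|$ by (16). Since $\omega''=-\Delta g_Y''$, we have $\int|\omega''(\lambda+it)|\,d\lambda\le4\Delta/t^2$. This region therefore contributes at most $C\Delta/y$.

On the remaining region we use (16) and change variables to $w=\omega(z)$. Its contribution is at most

$$9\iint_{\operatorname{Im}H>y,\ |H'|<1/64}\frac{dA(w)}{b\,|H'(w)|^2}.$$

Split the domain according to $\varepsilon/2\le|H'|<\varepsilon$, with $\varepsilon=2^{-6},2^{-7},\dots$ On each piece (15) forces $b>y/\varepsilon$. By (19), the integral is at most

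$$C\sum_\varepsilon\varepsilon^{-2}\int_{y/\varepsilon}^\infty|E_{b,\varepsilon}|\frac{db}b\le C\sum_{J\ {\rm heavy}}|J|\sum_\varepsilon\varepsilon^{-3/2}\log_+\frac{6|J|\varepsilon^{3/2}}y.$$

The numbers $x=6|J|\varepsilon^{3/2}/y$ form a geometric progression of ratio $2^{-3/2}$, so $\sum x^{-1}\log_+x\le C$. The inner sum is thus at most $C|J|/y$. The first claim of Lemma 7 now gives (14). ∎

### D. Proof of Theorem 3

Let $z=\lambda+it$. On the disc of center $z$ and radius $t/2$, apply the sub-mean value inequality to $|\omega''|^2$ and Harnack's inequality to $\operatorname{Im}\omega$. Integrating over $\lambda$ and using (14) with $y=t/2$, we find

$$\int\operatorname{Im}\omega(\lambda+it)\,|\omega''(\lambda+it)|^2d\lambda\le\frac{C\Delta}{t^2}.$$

Since $\operatorname{Re}\omega'>0$, the function $\operatorname{Im}\omega$ increases along vertical lines. With Harnack's inequality in the half-plane, this gives for every real $v$

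$$\operatorname{Im}\omega(\lambda)\le\operatorname{Im}\omega(\lambda+it)\le(1+|v|/t)^2\operatorname{Im}\omega(\lambda-v+it).$$

The density of $\mu_Y$ is $\operatorname{Im}\omega/(\pi\Delta)$, so

$$\|\omega''(\cdot-v+it)\|_{\mu_Y}\le\frac Ct\Big(1+\frac{|v|}t\Big).\tag{20}$$

Put $\ell=1/D$ and $F(x)=2\omega(x+i\ell)-\omega(x+2i\ell)$. Then $\omega-F$ is a second difference in the vertical direction, and

$$|\omega(x)-F(x)|\le\int_0^{2\ell}t\,|\omega''(x+it)|\,dt.$$

By (20) and Minkowski's inequality, $\|\omega-F\|_{\mu_Y}\le C\ell$.

Next define the polynomial $P(x)=\int_{-3}^3K(x-\lambda)F(\lambda)\,d\lambda$, with $K$ as in (12). We have $|F|\le C$ on $[-3,3]$, and $\mu_Y$ is supported in $[-2,2]$. Since $K$ is even, Taylor's formula gives, for $|x|\le2$,

$$P(x)-F(x)=\int_{-1}^1k(v)F''(x-v)\,dv+O(\ell^5),\qquad k(v)=\int_{|v|}^1(t-|v|)K(t)\,dt.$$

From (12), $0\le k(v)\le C\ell(1+|v|/\ell)^{-4}$. Hence (20) yields

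$$\|P-F\|_{\mu_Y}\le C\int(1+|v|/\ell)^{-3}dv+C\ell^5\le C\ell.$$

By (13), the polynomial $p(x)=2\operatorname{Re}P(x)-x$ satisfies $\|\mathcal D-p\|_{\mu_Y}\le C/D$. In view of (1), this proves Theorem 3.

## V. Examples

### A. Two-valued signal and noise

We prove Theorem 2(b). Here $S$ and $Z$ are free and centered, with $S^2=1$ and $Z^2=\beta^2$. The product $SZ/\beta$ is then a Haar unitary. Thus $\mu_Y$ is the symmetric law under which

$$x=\lambda^2=1+\beta^2+2\beta\cos\theta=|1+\beta e^{i\theta}|^2,$$

with $\theta$ uniform.

The relation $(Y-S)^2=\beta^2$ reads $SY+YS=Y^2+1-\beta^2$. Multiplying by an arbitrary function of the invertible element $Y$ and taking the trace gives

$$\mathcal D(\lambda)=\frac\lambda2+\frac{1-\beta^2}{2\lambda}.$$

The best approximation of this odd function is odd. Writing the approximation error of $1/\lambda$ as $q(\lambda^2)/\lambda$, we get

$$e_D=\frac{(1-\beta^2)^2}4\min_{\substack{\deg q\le N\\q(0)=1}}\int_0^{2\pi}\frac{q(x)^2}{|1+\beta e^{i\theta}|^2}\frac{d\theta}{2\pi}.$$

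The minimum equals $1/\sum_{k=0}^N\phi_k(0)^2$, where the $\phi_k(x)$ are the orthonormal polynomials of this Bernstein–Szegő weight. They are

$$\phi_0=\sqrt{1-\beta^2},\qquad\phi_k=\sqrt2\,\big(\cos k\theta+\beta\cos(k-1)\theta\big)\quad(k\ge1).$$

To check this, write $\phi_k=\sqrt2\operatorname{Re}[e^{ik\theta}(1+\beta e^{-i\theta})]$ and use $\int_0^{2\pi}e^{ij\theta}(1+\beta e^{i\theta})^{-1}d\theta=0$ for $j\ge1$.

The point $x=0$ corresponds to $e^{i\theta}=-\beta$. There $\phi_k^2=\frac12(1-\beta^2)^2\beta^{-2k}$ for $k\ge1$, and so

$$\sum_{k=0}^N\phi_k(0)^2=\tfrac12(1-\beta^2)(1+\beta^{-2N}).$$

This is (3). For $\beta^2=N/(N+1)$ we have $\beta^{-2N}\le e$ and $N+1\le2D$, whence $e_D\ge1/(4(1+e)D)\ge1/(15D)$.

The origin of the slow rate is visible in the formula for $\mathcal D$. The denoiser changes by an amount of order one across a gap of width of order $1-\beta$, and a fraction of order $1-\beta$ of the eigenvalues lies at that distance from the gap.

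### B. Wishart signal corrupted by Gaussian noise

We prove Theorem 4. As in [4, Sec. IV D], $g=g_Y(z)$ solves

$$z=\zeta(g):=\frac g{1-\sqrt\alpha\,g}+\Delta g+\frac1g,$$

or equivalently

$$\sqrt\alpha\,\Delta g^3-(\sqrt\alpha\,z+1+\Delta)g^2+(z+\sqrt\alpha)g-1=0.\tag{21}$$

For $z\in\mathbb C^+$ this equation has no real root. At large $z$ its roots behave as $1/z$, $z/\Delta$ and $\alpha^{-1/2}-1/(\alpha z)$. So exactly one root lies in the lower half-plane, and it is $g_Y(z)$. By continuity, the density of $\mu_Y$ is positive at $\lambda$ exactly when (21) has non-real roots at $z=\lambda$.

The support is therefore a finite union of intervals. On it the roots are $g_Y$, $\bar g_Y$ and a real root $g_3$. Computing their sum from (21) and using (13), we find

$$\mathcal D(\lambda)=\Delta g_3(\lambda)-\frac{1+\Delta}{\sqrt\alpha}.\tag{22}$$

The root $g_3$ is simple on the whole support, edges included, unless (21) has a triple root. This requires $\zeta'(g)=\zeta''(g)=0$ for a real $g$. The second condition gives $1-\sqrt\alpha\,g=-\alpha^{1/6}g$. The first then becomes $\Delta=(\alpha^{1/3}-1)^3$.

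Away from this line, (22) extends holomorphically to a neighborhood of the support. The Bernstein–Walsh theorem [16] then gives polynomial approximations whose uniform error on the support is exponentially small.

On the line, the upper bound follows from Theorem 3 by rescaling. For the lower bound, let $\lambda_c$ be the point at which the triple root $g_c$ occurs. Near $g_c$ we have $\zeta(g)-\lambda_c=\gamma(g-g_c)^3(1+O(g-g_c))$, with $\gamma$ real and non-zero. Inverting this relation shows that, for some $\delta>0$ and $\gamma'\ne0$, and for $|x|\le\delta$,

$$\frac{d\mu_Y}{d\lambda}(\lambda_c+x)\asymp|x|^{1/3},\qquad\mathcal D(\lambda_c+x)=\mathcal D(\lambda_c)+\gamma'\operatorname{sgn}(x)|x|^{1/3}+O(|x|^{2/3}).\tag{23}$$

Here and in the rest of this subsection, constants may depend on $\alpha$.

Fix a smooth function $\chi\ge0$, not identically zero, supported in $(2,3)$. Put

$$\psi_D(\theta)=\sum_{k\ge1}\chi(k/D)\sin k\theta,\qquad\psi(t)=\int\chi(k)\sin(kt)\,dk.$$

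The function $\psi$ is in the Schwartz class, and Poisson summation gives $\psi_D(\theta)=\sum_{j\in\mathbb Z}D\psi(D(\theta+2\pi j))$. For a polynomial $p$ of degree at most $D$, consider

$$\Lambda=\int_{-\pi}^\pi\psi_D(\theta)\,(\mathcal D-p)(\lambda_c+\delta\sin\theta)\,\cos\theta\,d\theta.$$

All frequencies of $\psi_D$ exceed $D+1$. Thus neither $p$ nor the constant $\mathcal D(\lambda_c)$ contributes, and (23) yields

$$\Lambda=\gamma'\delta^{1/3}D^{-1/3}\int\psi(t)\operatorname{sgn}(t)|t|^{1/3}dt+O(D^{-2/3}).$$

The last integral equals $\sqrt3\,\Gamma(4/3)\int\chi(k)k^{-4/3}dk$, which is positive.

On the other hand, the Cauchy–Schwarz inequality and the density estimate in (23) give

$$\Lambda^2\le C\|\mathcal D-p\|_{\mu_Y}^2\int_{-\pi}^\pi\frac{\psi_D(\theta)^2}{|\sin\theta|^{1/3}}\,d\theta\le CD^{4/3}\|\mathcal D-p\|_{\mu_Y}^2.$$

Hence $e_D\ge c_\alpha D^{-2}$ for large $D$. Since $e_D$ is non-increasing, the bound holds for all $D$ after decreasing $c_\alpha$. This completes the proof of Theorem 4.

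For $\alpha=5$, the slower of the two cases plotted in [4], the critical intensity is $\Delta\approx0.358$. For $\alpha=1$, the faster one, there is no positive critical intensity.

## VI. Conclusions

For orthogonally invariant signal and noise of bounded norm, the degree needed to approach the Bayes-optimal error at large $n$ is bounded in terms of the accuracy alone. The worst-case excess error is of order $1/D$ in general, and of order $1/D^2$ for Gaussian noise.

Several questions remain open. We do not claim that the term $n^{-1/2}$ in Theorem 1 is optimal, and Theorem 3 is proved only after the limit $n\to\infty$. The lower bound of Theorem 2 uses spectra that depend on $D$, so the slowest rate for a fixed pair $(\mu_S,\mu_Z)$ is undetermined. Finally, it would be natural to look for analogues of (4) for multiplicative noise and for rectangular matrices.

## Appendix: A polynomial kernel

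We construct the kernel of (12), which is of Jackson type. Let $k$ be the largest odd integer with $6(k-1)\le D$, so that $D/12\le k\le2D$. Since $k$ is odd, $s_k(x)=\sin(k\arcsin x)$ is an odd polynomial of degree $k$. It satisfies

$$|s_k(x)|\le\min\big(1,\tfrac\pi2k|x|\big)\quad(|x|\le1),\qquad|s_k(x)|\ge\tfrac2\pi k|x|\quad(|x|\le1/k).$$

The polynomial $(s_k(t/5)/t)^6$ is even, non-negative and of degree $6(k-1)$. On $[-5,5]$ it is at most $C\min(k,1/|t|)^6$, and its integral over $[-1,1]$ is at least $k^5/C$. Dividing it by this integral gives a kernel $K$ satisfying (12).
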